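# On the limit theory of spurious regressions with trending variables

Claude

*Autonomous unpublished manuscript*

**Abstract**

Wu, You and Zou (2016) give four propositions showing that a linear trend and feasible generalized least squares (FGLS) remove spurious significance between independent trending series. This paper derives all four from one short argument, assuming only finite variances. The estimated autocorrelation is shown to drop out by a single variance bound, applied to whichever series is trend stationary. Given the regressor, what remains of the *t*-statistic is a weighted sum of independent innovations. No limit theory for FGLS and no convergence to stochastic integrals is used.

## I. Introduction

Granger and Newbold (1974) found that regressions between independent random walks often look significant, and Phillips (1986) explained why. Noriega and Ventosa-Santaulària (2007) found the same failure for mixtures of deterministic and stochastic trends. McCallum (2010) argued that the classical corrections for autocorrelation largely cure it. Wu, You and Zou (2016), hereafter WYZ, combine such a correction with a trend regressor. Their main result, stated as four propositions, gives the limits of the slope and its *t*-statistic when one series is trend stationary (TS) and the other is TS or integrated (I(1)).

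The closest earlier theory is divided by order of integration. Rothenberg (1984) treats FGLS with Gaussian errors. Krämer (1986) and Phillips and Park (1988) treat integrated regressors with stationary errors. Phillips and Hodgson (1994) and Choi, Hu and Ogaki (2008) treat integrated errors. Baltagi, Kao and Na (2011) cover the various combinations for panels. WYZ also give a separate proof for each proposition. The first appeals to Rothenberg. The other three expand the normal equations and take limits of the sample moments, quoting the rate of the estimated autocorrelation where it is needed.

This paper gives one proof for all cases. The inner product of a stationary autoregression with an independent vector is of the order of that vector's length, however persistent the vector may be. In each case of WYZ, at least one of the two errors is stationary. Conditioning on the other therefore controls the cross terms created by estimating the autocorrelation. The same bound shows that the first-stage estimator is accurate enough. The only limit theorems quoted are the ergodic theorem and Donsker's theorem for a single random walk.

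The ingredients are classical. The bound is a crude form of Bartlett's (1935) variance calculation. Haugh (1976) showed that estimated filters do not affect the limiting cross-correlations of independent stationary series. The central limit theorem with uniformly small regression weights is that of Eicker (1963). Conditioning on the limit of an integrated regressor is standard; see Phillips and Park (1988). The contribution here is to arrange these ideas so that the separate moment calculations disappear.

Section II sets out the models and estimators, Section III states the propositions, and Section IV concludes. Appendix A contains the proof. Appendix B shows that retaining the first observation in FGLS changes nothing.

## II. DGPs and specifications

The data-generating processes (DGPs) in the four propositions can all be written, for $t=1,\dots,T$, as

$$
\begin{aligned}
y_t&=\mu_y+\beta_yt+u_t, & u_t&=\phi_yu_{t-1}+\varepsilon_{yt},\\
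x_t&=\mu_x+\beta_xt+v_t, & v_t&=\phi_xv_{t-1}+\varepsilon_{xt}.
\end{aligned}
$$

Here $\varepsilon_{yt}\sim\text{iid}(0,\sigma_y^2)$ and $\varepsilon_{xt}\sim\text{iid}(0,\sigma_x^2)$, with finite positive variances. The initial values are constants or random variables not depending on $T$, and $(u_0,\{\varepsilon_{yt}\})$ is independent of $(v_0,\{\varepsilon_{xt}\})$. An autoregressive coefficient of one gives a random walk with drift. TABLES 1 and 2 keep the labels of WYZ. Their cases with structural breaks are studied only by simulation and are not part of the propositions.

TABLE 1
*The three cases*

| Case | Type | $y_t$ | $x_t$ |
|---|---|---|---|
| 1A | TS-TS | $-1<\phi_y<1$ | $-1<\phi_x<1$ |
| 2A | TS-I(1) | $-1<\phi_y<1$ | $\phi_x=1$ |
| 3A | I(1)-TS | $\phi_y=1$ | $-1<\phi_x<1$ |

TABLE 2
*The two regressions*

| Regression | Dependent variable | Regressors | Sample |
|---|---|---|---|
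| 2 (OLS) | $y_t$ | $1,\ t,\ x_t$ | $1\le t\le T$ |
| 3 (FGLS) | $y_t-\hat\rho y_{t-1}$ | $1,\ t,\ x_t-\hat\rho x_{t-1}$ | $2\le t\le T$ |

Both regressions are fitted by least squares. The coefficient of the last regressor is $\hat\gamma$, and $t_{\hat\gamma}$ is its usual *t*-statistic. Quasi-differencing $1$ and $t$ preserves their span when $\hat\rho\ne1$, so Regression 3 is the Cochrane–Orcutt regression. The table also defines it when $\hat\rho=1$.

With $e_t$ the residuals of Regression 2, the first-stage estimator is

$$
\hat\rho=\sum_{t=2}^Te_te_{t-1}\Big/\sum_{t=2}^Te_{t-1}^2. \tag{1}
$$

The results hold for (1), and for any other estimator such that

$$
\hat\rho-\phi_y=o_p(1)\ \text{ if }|\phi_y|<1,\qquad \hat\rho-1=o_p(T^{-1/2})\ \text{ if }\phi_y=1. \tag{2}
$$

## III. Solution to the spurious regression problem: asymptotic results

Let $\Rightarrow$ denote convergence in distribution. Let $S_T^2$ be the residual sum of squares from regressing $x_t-\phi_yx_{t-1}$ on $1$ and $t$, and put $\sigma_{\hat\gamma}=\sigma_y/S_T$.

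**Two trend stationary variables (TS-TS)**

WYZ write their conclusion as $\hat\gamma\xrightarrow{d}N(0,\sigma_{\hat\gamma}^2)$, with a variance that depends on the regressor. We state this in standardized form and also give the unconditional limit.

*Proposition 1.* In Case 1A, Regression 3 satisfies

$$
\hat\gamma/\sigma_{\hat\gamma}\Rightarrow N(0,1),\qquad t_{\hat\gamma}\Rightarrow N(0,1),\qquad \sqrt T\hat\gamma\Rightarrow N(0,\sigma_y^2/\omega^2),
$$

where $\omega>0$ is given by

$$
\omega^2=\sigma_x^2\,\frac{1-2\phi_x\phi_y+\phi_y^2}{1-\phi_x^2}. \tag{3}
$$

*Proof.* See Appendix A.

**A trend stationary process on an integrated process (TS-I(1))**

Let $W$ and $V$ be independent standard Wiener processes. With all integrals over $[0,1]$, define

$$
J=\int(r-\tfrac12)W(r)\,dr,\qquad \widetilde W(r)=W(r)-\int W-12(r-\tfrac12)J,\qquad Q=\Big(\int\widetilde W^2\Big)^{1/2}.
$$

Thus $\widetilde W$ is $W$ minus its least squares line. Since $W$ is almost surely not a line, $Q>0$ almost surely.

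*Proposition 2.* In Case 2A with $\phi_y=0$, Regression 2 satisfies

$$
T\hat\gamma\Rightarrow\frac{\sigma_y}{\sigma_x}\,\frac{\int\widetilde W\,dV}{Q^2},\qquad t_{\hat\gamma}\Rightarrow\frac{\int\widetilde W\,dV}{Q}\sim N(0,1).
$$

*Proof.* See Appendix A.

*Proposition 3.* In Case 2A, Regression 3 satisfies

$$
T\hat\gamma\Rightarrow\frac{\sigma_y}{(1-\phi_y)\sigma_x}\,\frac{\int\widetilde W\,dV}{Q^2},\qquad t_{\hat\gamma}\Rightarrow\frac{\int\widetilde W\,dV}{Q}\sim N(0,1).
$$

*Proof.* See Appendix A.

*Remark 1.* Expanding $\widetilde W$ and integrating by parts gives

$$
\int\widetilde W\,dV=\int W\,dV-V(1)\int W-12J\Big[\tfrac12V(1)-\int V\Big],\qquad Q^2=\int W^2-\Big(\int W\Big)^2-12J^2.
$$

Dividing the numerators and denominators in Propositions 2 and 3 by 12 therefore gives the formulas of WYZ. They describe the limit of $t_{\hat\gamma}$ as close to standard normal. It is exactly standard normal, by the usual mixed normality argument.

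**An integrated process on a trend stationary process (I(1)-TS)**

Here the regression error is a random walk. The proof is unchanged, except that one conditioning is reversed.

*Proposition 4.* In Case 3A, Regression 3 satisfies

$$
\hat\gamma/\sigma_{\hat\gamma}\Rightarrow N(0,1),\qquad t_{\hat\gamma}\Rightarrow N(0,1),\qquad \sqrt T\hat\gamma\Rightarrow N\Big(0,\frac{(1+\phi_x)\sigma_y^2}{2\sigma_x^2}\Big).
$$

*Proof.* See Appendix A.

*Remark 2.* For Proposition 3, WYZ quote the $\sqrt T$ asymptotic normality of $\hat\rho$. For Proposition 4, they quote $T(\hat\rho-1)=O_p(1)$. Condition (2) is weaker in both cases, and Lemma 2 below verifies it directly for (1).

## IV. Conclusion

The four propositions have a common cause. After detrending, the *t*-statistic is asymptotically the component of the standardized innovations of $y$ in a direction determined by $x$. No coordinate dominates that direction, so the component is asymptotically standard normal. The order of integration of $x$ affects only the scale $S_T$, which fixes the rate and the limit law of $\hat\gamma$.

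## Appendix A: Proofs

Series are vectors indexed by the sample of the regression under study, of length $n=T$ or $T-1$. We write $a_-=(a_{t-1})_t$ for the lag, $\|a\|$ for the Euclidean norm, and $\|a\|_\infty=\max_t|a_t|$. Every denominator below is nonzero with probability tending to one, and ratios may be defined arbitrarily otherwise.

Let $M$ be the orthogonal projection that removes a constant and a linear trend. The entries of $I-M$ are $1/n+12(t-\bar t)(k-\bar t)/(n^3-n)$, which are at most $4/n$ in absolute value. Hence

$$
\|Ma\|_\infty\le5\|a\|_\infty. \tag{A1}
$$

We use two textbook facts about $w_t=\theta w_{t-1}+\eta_t$ with $\eta_t\sim\text{iid}(0,\sigma^2)$. If $|\theta|<1$, the initial value decays geometrically and the ergodic theorem gives

$$
\frac{\|w\|^2}{T},\ \frac{\|w_-\|^2}{T}\xrightarrow{p}\frac{\sigma^2}{1-\theta^2},\qquad \frac{w'w_-}{T}\xrightarrow{p}\frac{\theta\sigma^2}{1-\theta^2}. \tag{A2}
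$$

If $\theta=1$, Donsker's theorem (Billingsley, 1999) says that the process $T^{-1/2}w_{\lfloor Tr\rfloor}$ converges weakly to $\sigma W(r)$ on $[0,1]$. By continuous mapping, both $w$ and $w_-$ then satisfy

$$
\|w\|_\infty=O_p(\sqrt T),\qquad \|Mw\|/T\Rightarrow\sigma Q. \tag{A3}
$$

*Lemma 1.* Let $|\theta|<1$. Let the vector $h$ and the orthogonal projection $P$, of rank at most three, be independent of $(w_0,\{\eta_t\})$. Then

$$
h'w=O_p(\|h\|),\qquad \|Pw\|=O_p(1),\qquad \|w\|_\infty=o_p(\sqrt T),
$$

and the same holds for $w_-$.

*Proof.* Setting $\eta_t=0$ for $t\le0$, we have $w_t=\theta^tw_0+\sum_{j\ge0}\theta^j\eta_{t-j}$. The initial term contributes $O_p(\|h\|)$ to $h'w$ by Cauchy–Schwarz. Given $h$, each sum $\sum_th_t\eta_{t-j}$ has $L^2$ norm at most $\sigma\|h\|$. Since $\sum_j|\theta|^j<\infty$, the first claim follows. Applying it to an orthonormal basis of the range of $P$ gives the second. For the third, $\|w\|_\infty\le|w_0|+\max_{t\le T}|\eta_t|/(1-|\theta|)$, and finite variance gives $T\Pr(\eta_1^2>cT)\to0$ for every $c>0$. The argument for $w_-$ is identical. ∎

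**Proof of Propositions 1–4:** Assume (2), which is verified for (1) in Lemma 2. Regression 2 with $\phi_y=0$ is included by taking $\hat\rho=0$ and retaining $t=1$. Put

$$
\varepsilon=(\varepsilon_{yt})_t,\qquad z=v-\phi_yv_-,\qquad \delta=\phi_y-\hat\rho,
$$

so that $S_T=\|Mz\|$. Detrending removes all intercepts and drifts, and leaves the regressor and dependent variable

$$
X=Mz+\delta Mv_-,\qquad Y=M\varepsilon+\delta Mu_-.
$$

The partitioned regression formulas are

$$
\hat\gamma=\frac{X'Y}{\|X\|^2},\qquad t_{\hat\gamma}=\frac{X'Y}{s\|X\|},\qquad (n-3)s^2=\|Y\|^2-\frac{(X'Y)^2}{\|X\|^2}. \tag{A4}
$$

*Step 1: the scale of the regressor.* If $|\phi_x|<1$, let $q=\sqrt T$ and $\Omega=\omega$, as in (3). If $\phi_x=1$, let $q=T$ and $\Omega=(1-\phi_y)\sigma_xQ$. Then

$$
S_T/q\Rightarrow\Omega>0,\qquad \|v_-\|=O_p(q),\qquad \|z\|_\infty=o_p(q). \tag{A5}
$$

For $|\phi_x|<1$ this follows from (A2) and Lemma 1, which gives $\|z-Mz\|=O_p(1)$. For $\phi_x=1$ it follows from (A3), since $z=(1-\phi_y)v_-+\varepsilon_x$ and $\|\varepsilon_x\|=O_p(\sqrt T)$.

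*Step 2: the estimated autocorrelation drops out.* By (2), (A2) and (A3), in every case $\delta=o_p(1)$ and $\|\delta u_-\|=o_p(\sqrt T)$. For $a=z$ and $a=v_-$, we claim that

$$
a'M\varepsilon=O_p(q),\qquad \delta\,a'Mu_-=o_p(q).
$$

The first bound is Lemma 1 with $h=Ma$ and $w=\varepsilon$. For the second, apply Lemma 1 to whichever error is stationary:

- If $|\phi_y|<1$, take $h=Ma$ and $w=u$. This gives $a'Mu_-=O_p(q)$.
- If $\phi_y=1$, take $h=Mu_-$ and $w=v$. This gives $a'Mu_-=O_p(\|u_-\|)$, and here $q=\sqrt T$.

Multiplying by $\delta$ proves the claim. No independence property of $\hat\rho$ is needed.

Thus the three terms of $X'Y$ that contain $\delta$ are $o_p(q)$. Also $\|M\varepsilon\|/\sqrt T\xrightarrow{p}\sigma_y$, by (A2) and Lemma 1. Using the triangle inequality for the norms, we obtain

$$
X'Y=z'M\varepsilon+o_p(q),\qquad \|X\|=S_T+o_p(q),\qquad \|Y\|=\sigma_y\sqrt T+o_p(\sqrt T). \tag{A6}
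$$

Let $Z_T=z'M\varepsilon/(\sigma_yS_T)$, which is $O_p(1)$. Substituting (A6) into (A4) and using (A5) gives $s\xrightarrow{p}\sigma_y$ and

$$
t_{\hat\gamma}=Z_T+o_p(1),\qquad \hat\gamma/\sigma_{\hat\gamma}=Z_T+o_p(1). \tag{A7}
$$

*Step 3: conditioning on the regressor.* We have $Z_T=h'\varepsilon/\sigma_y$, where $h=Mz/S_T$ is a unit vector determined by the series $v$. By (A1) and (A5), $\|h\|_\infty\xrightarrow{p}0$. The characteristic function $\chi$ of $\varepsilon_{y1}/\sigma_y$ satisfies $\log\chi(r)=-r^2/2+o(r^2)$ as $r\to0$. Hence, for every real $\lambda$,

$$
E\big[\exp(i\lambda Z_T)\mid v_0,\dots,v_T\big]=\prod_t\chi(\lambda h_t)\longrightarrow\exp(-\lambda^2/2)
$$

in probability, and so in $L^1$ by boundedness. Multiply by $\exp(i\kappa S_T/q)$, for real $\kappa$, and take expectations. This shows that $(Z_T,S_T/q)\Rightarrow(Z,\Omega)$, with $Z$ standard normal and independent of $\Omega$. By (A7),

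$$
\big(t_{\hat\gamma},\ \hat\gamma/\sigma_{\hat\gamma},\ q\hat\gamma\big)\Rightarrow\big(Z,\ Z,\ \sigma_yZ/\Omega\big). \tag{A8}
$$

When $|\phi_x|<1$, this is Propositions 1 and 4, since (3) reduces to $2\sigma_x^2/(1+\phi_x)$ at $\phi_y=1$.

When $\phi_x=1$, note that $\int\widetilde W\,dV$ is $N(0,Q^2)$ given $W$. So $\int\widetilde W\,dV/Q$ is standard normal and independent of $\Omega$, and it may be taken as $Z$ in (A8). This is Propositions 2 and 3. ∎

*Lemma 2.* The estimator (1) satisfies (2) in all three cases.

*Proof.* The first-stage residual is $e=u-Pu$, where $P$ projects onto the span of $1$, $t$ and $v$.

If $|\phi_y|<1$, Lemma 1 gives $\|e-u\|=O_p(1)$. The two sums in (1) therefore differ by $O_p(\sqrt T)$ from the same sums for $u$, and (A2) gives $\hat\rho\xrightarrow{p}\phi_y$.

If $\phi_y=1$, write $e=M(u-gv)$ with $g=v'Mu/\|Mv\|^2$. By Lemma 1 and (A3), the numerator is $O_p(T)$. By Lemma 1 and (A2), $\|Mv\|^2/T$ has a positive limit. Hence $g=O_p(1)$, and (A1)–(A3) give

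$$
\|e\|_\infty=O_p(\sqrt T),\qquad \|e\|/T\Rightarrow\sigma_yQ>0.
$$

The line $(I-M)(u-gv)$ is uniformly $O_p(\sqrt T)$, so its slope $b$ is $O_p(T^{-1/2})$. Since $\Delta e_t=\varepsilon_{yt}-g\Delta v_t-b$, we get $\sum_{t=2}^T(\Delta e_t)^2=O_p(T)$. The usual telescoping identity of unit root theory (as in Phillips, 1987) now gives

$$
2(\hat\rho-1)\big(\|e\|^2-e_T^2\big)=2\sum_{t=2}^Te_{t-1}\Delta e_t=e_T^2-e_1^2-\sum_{t=2}^T(\Delta e_t)^2=O_p(T).
$$

Therefore $\hat\rho-1=O_p(1/T)$. ∎

## Appendix B: Supplementary results

The FGLS calculations of WYZ drop the first observation, as Regression 3 does. Their verbal description of FGLS, and their appeal to Rothenberg, also allow the Prais–Winsten version, which retains it. Propositions 1, 3 and 4 hold for that version too.

It applies to every variable the map

$$
Ra=(ca_1,\ a_2-\hat\rho a_1,\ \dots,\ a_T-\hat\rho a_{T-1}),\qquad c=\sqrt{\max(1-\hat\rho^2,0)}.
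$$

Let $H$ project onto the fixed three-dimensional space of vectors that lie on a line for $t\ge2$. This space contains the span $L$ of the transformed constant and trend. Removing $L$ from $Rx$ and $Ry$ therefore leaves $(0,X)+\xi$ and $(0,Y)+\zeta$, where $\xi$ and $\zeta$ are the residuals on $L$ of

$$
HRv=\big(cv_1,\ (I-M)(z+\delta v_-)\big),\qquad HRu=\big(cu_1,\ (I-M)(\varepsilon+\delta u_-)\big).
$$

Both $\xi$ and $\zeta$ are orthogonal to $(0,X)$ and $(0,Y)$. So (A6), and with it the rest of the proof, remains valid provided that

$$
\|\xi\|=o_p(q),\qquad \|\zeta\|=o_p(\sqrt T),\qquad \|\xi\|\,\|\zeta\|=o_p(q).
$$

In Cases 1A and 3A, Lemma 1 gives $\|\xi\|=O_p(1)$ and $\|\zeta\|\le O_p(1)+\|\delta u_-\|=o_p(\sqrt T)$, as required.

In Case 2A, Lemma 1 gives $\|\zeta\|=O_p(1)$. The line $(I-M)(z+\delta v_-)$ has intercept and slope $O_p(\sqrt T)$, by (A1) and (A3). Since $1/(1-\hat\rho)=O_p(1)$, it equals $f_t-\hat\rho f_{t-1}$ for a line $f$ with $f_1=O_p(\sqrt T)$. As $Rf\in L$,

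$$
\|\xi\|\le\|HRv-Rf\|=c\,|v_1-f_1|=O_p(\sqrt T)=o_p(q).\qquad∎
$$
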